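# POLYNOMIAL DYNAMICS IN THE ITERATES OF A MULTIOBJECTIVE TRUST-REGION ALGORITHM ON QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Peng, Ren, Singh, and Köbis for their $T_k$-based trust-region algorithm states that accumulation points are Pareto critical. We ask how much more can be said for quadratic, possibly nonconvex, objectives with bounded level sets, when the subproblems are solved globally and the tolerance is zero. For every polynomial map $\Gamma:\mathbb R^\nu\to\mathbb R^\nu$ without zeros on the unit sphere, we construct such a problem, of size depending on $\Gamma$, on which a projection of the iterates follows any prescribed orbit of $\Gamma/\|\Gamma\|$. From an open set of initial points, it follows an orbit of a nearby map. Every subproblem has a unique solution and the objective values decrease at a linear rate, yet the projected iterates can fill a torus or be chaotic. We also prove that all runs converge on all such problems with $m$ objectives and $n$ variables if and only if $\min\{m,n\}\le 2$.

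**Keywords.** Convergence of iterates; Counterexample; Multiobjective optimization; Quadratic objectives; Trust-region methods.

**2020 MSC.** 90C29, 90C20, 65K05, 37N40.

## 1. INTRODUCTION

This paper concerns the problem $\min_{x\in\mathbb R^n}F(x)$, where $F=(F_1,\dots,F_m)^\top$ and each $F_i$ is a polynomial of degree at most two. A second-order model is exact for such a problem, so any failure of a trust-region method comes from the way it chooses its steps.

The steepest descent method for multiobjective problems is due to Fliege and Svaiter [8]. Convergence of the whole sequence was proved under convexity hypotheses by Graña Drummond and Svaiter [9], and for Newton's method by Fliege et al. [7]. Carrizo et al. [5] used a trust region to treat nonconvex objectives. Building on their work, Peng et al. [14] combined a nonmonotone acceptance test with a subproblem whose linear constraints make every step a common descent direction. Their main result, [14, Theorem 4.1], states that every accumulation point is Pareto critical.

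For one analytic objective, Absil et al. [1] showed that bounded iterates converge under strong descent conditions. Well-known examples of nonconvergence include those of Powell [15] for coordinate descent, Dai [6] for the BFGS method on a polynomial of high degree, and Bolte and Pauwels [4] for several methods on smooth convex functions. In the multiobjective setting, Lucambio Pérez and Prudente [13] recently constructed smooth biobjective problems on which conjugate gradient iterates have four accumulation points. None of these examples is quadratic.

**Motivations and contributions.** One might expect that, at least for quadratic objectives, the conclusion of [14, Theorem 4.1] can be strengthened to convergence of the iterates. Indeed, without the linear constraints, the algorithm terminates finitely on every quadratic problem with a bounded initial level set (Proposition 3.1). We show that these constraints change the picture completely.

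Our results concern quadratic problems with bounded level sets, globally solved subproblems, and zero tolerance.

- The algorithm can simulate the iteration of any normalized polynomial map of a sphere, with a unique solution to each subproblem (Theorem 4.1). The numbers of objectives and variables depend on the map. In particular, from an open set of initial points, a projection of the iterates can fill a torus of any dimension or follow a map conjugate to angle doubling (Corollary 4.1).
- All runs converge on all such problems if and only if $m\le2$ or $n\le2$ (Theorem 4.2). The counterexample for $m=n=3$ uses ties in the subproblem.
- Five explicit quadratics in four variables give nonconvergence from an open set, without ties, for the parameters used in [14] (Example 5.2).

We are not aware of an earlier simulation theorem for a multiobjective descent method. Theorems of this kind were proved by Tao [17] for potential wells and by Andrade et al. [2] for learning in games. Our construction uses familiar devices: greedy coordinate selection, exact penalties, and the reduction of polynomial equations to quadratic ones. The new point is that the descent constraints can implement all of them.

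Section 2 fixes the notation. Section 3 recalls the algorithm and constructs the objectives. Section 4 proves the main theorems, Section 5 gives two small examples, and Section 6 closes with open questions.

## 2. PRELIMINARIES

We use the following conventions:

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $t_+=\max\{t,0\}$;
- when a point $x$ and a step $d$ are understood, $\delta g=g(x+d)-g(x)$, and a prime marks a quantity evaluated at $x+d$;
- $h_i(d)=\frac12d^\top\nabla^2F_i\,d$ is the *quadratic part* of $F_i$, so that $\delta F_i=\nabla F_i(x)^\top d+h_i(d)$;
- a *level set* is a set $\{x:F_i(x)\le t_i,\ i=1,\dots,m\}$, and $\mathcal L(x_0)$ is the level set with $t_i=F_i(x_0)$.

**Definition 2.1.** [8] Let $\omega(x)$ be the minimum of $\|\sum_i\lambda_i\nabla F_i(x)\|$ over all $\lambda\ge0$ with $\sum_i\lambda_i=1$. The point $x$ is *Pareto critical* if $\omega(x)=0$. In that case, each minimizing $\lambda$ is called a *multiplier* at $x$.

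**Definition 2.2.** A point $x$ is *weakly efficient* if no $y$ satisfies $F_i(y)<F_i(x)$ for all $i$.

We need two standard facts from semialgebraic geometry [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $r>0$ is given, for small $r$, by a convergent power series in $r^{1/l}$ for some integer $l\ge1$. We also use the following result.

**Theorem 2.1.** [11, 16] *A smooth expanding circle map of degree two is topologically conjugate to angle doubling. It has an ergodic invariant probability measure equivalent to arc length, so almost every orbit is dense.*

## 3. THE TRUST-REGION ALGORITHM ON QUADRATIC PROBLEMS

The subproblem of [14] is
$$
\min_{t,d}\ t\quad\text{subject to}\quad \nabla F_i(x_k)^\top d+h_i(d)\le t,\quad \nabla F_i(x_k)^\top d\le t\quad(1\le i\le m),\quad \|d\|\le\Delta_k. \tag{3.1}
$$
Equivalently, it minimizes $M(x_k,\cdot)$ over the ball, where
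$$
M(x,d)=\max_i\max\{\delta F_i,\ \nabla F_i(x)^\top d\}=\max_i\{\nabla F_i(x)^\top d+h_i(d)_+\}.
$$
Thus an objective contributes its increment if it is convex along $d$, and its linearization if it is concave along $d$.

**Algorithm 1** ([14], with zero tolerance)

**Step 1.** Choose $x_0$, $0<\Delta_0<\Delta_{\max}$, $0<\mu_1<\mu_2<1$, and $\gamma_2>1$. Set $k=0$.

**Step 2.** Find a global solution $d_k$ of (3.1), with value $\phi_k$. Stop if $\phi_k=0$.

**Step 3.** Using the nonmonotone reference values $T_i(x_k)\ge F_i(x_k)$ of [14], compute
$$
r_k^i=\frac{T_i(x_k)-F_i(x_k+d_k)}{-\nabla F_i(x_k)^\top d_k-h_i(d_k)}.
$$
If $r_k^i\ge\mu_2$ for all $i$, the iteration is *very successful*: set $x_{k+1}=x_k+d_k$ and $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Delta_{\max}\}$. Otherwise, apply the remaining acceptance and line-search rules of [14]. Increase $k$ and return to Step 2.

A *run* is any sequence generated in this way. A run that stops counts as convergent. The next lemma shows that the omitted rules are never used.

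**Lemma 3.1.** *Every iteration that does not stop is very successful. Moreover, $\Delta_k\ge\Delta_0$ and $F_i(x_{k+1})\le F_i(x_k)+\phi_k<F_i(x_k)$.*

*Proof.* Since $d=0$ is feasible, $\phi_k<0$. The denominator of $r_k^i$ equals $F_i(x_k)-F_i(x_k+d_k)\ge-\phi_k>0$. Hence $r_k^i\ge1$. □

**Remark 3.1.** In all our examples, every level set is bounded. Assumptions 4.1–4.5 of [14] then hold, because no backtracking occurs and each sequence $\{F_i(x_k)\}$ is monotone and bounded. The objectives in [14] are also required to be bounded below. To arrange this for a bounded set of initial points, add the $C^2$ function $(\|x\|^2-\bar R^2)_+^3$ to each objective. If $\bar R$ is large, the runs are unchanged.

The following observation is in the spirit of the finite termination of the ball-proximal method [10].

**Proposition 3.1.** *Let $\mathcal L(x_0)$ be bounded. If the constraints $\nabla F_i(x_k)^\top d\le t$ are deleted from (3.1), or if every $F_i$ is convex, then every run stops.*

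*Proof.* For convex objectives these constraints are redundant, so suppose that they are deleted. Lemma 3.1 remains valid. An infinite run would contain points with $l\ge k+2$ and $\|x_l-x_k\|\le\Delta_0$. Since $F_i(x_l)<F_i(x_{k+1})$ for all $i$, the step $x_l-x_k$ would be strictly better than $d_k$. □

### 3.1. Construction of the objectives

Let $\Gamma:\mathbb R^\nu\to\mathbb R^\nu$ be a polynomial map of degree at most $D$, where $D\ge1$. Write $\Gamma(\xi)=L\big((1,\xi)^{\otimes D}\big)$ with $L$ linear, and put
$$
p=D+1,\qquad q=D+2,\qquad \kappa=\frac1{2q},\qquad \beta=\frac{\kappa^2}2 .
$$

The main variables are $z=(z_0,\dots,z_p)\in\mathbb R^q$ and $a_1,\dots,a_p\in\mathbb R^\nu$. *Block* $0$ is $z_0$, and *block* $j\ge1$ is $(z_j,a_j)$. The vector $z$ will act as a clock that tends to zero and selects the blocks in cyclic order. Blocks $1,\dots,D$ will copy the direction of $a_p$, and block $p$ will evaluate $\Gamma$ on these copies.

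The auxiliary variables are $u,v\in\mathbb R^p$ and $y_j\in(\mathbb R^{\nu+1})^{\otimes j}$, $2\le j\le D$. We abbreviate $y_1=(1,a_1)$ and set
$$
b_j=a_p\quad(1\le j\le D),\qquad b_p=Ly_D .
$$
Let $G$ be the quadratic map whose components are those of
$$
y_j-y_{j-1}\otimes(1,a_j)\quad(2\le j\le D),\qquad u_j-a_j^\top b_j,\quad v_j-\alpha z_0u_j\quad(1\le j\le p),
$$
where $\alpha>0$ is fixed below. The system $G=c$ is triangular, so it determines $(y,u,v)$ as polynomials in $(z,a,c)$. In particular,
$$
u_j=U_j(a,c),\qquad v_j=\alpha z_0U_j(a,c)+c_{v_j}, \tag{3.2}
$$
where $c_{v_j}$ is the corresponding component of $c$ and $U_j$ does not depend on $\alpha$. For fixed $c$, the vector $(y,u,v)$ is affine in each block separately, and $\nabla_{a_j}U_j=b_j$.

Let $\bar U\ge1$ bound all $|U_j(a,c)|$ for $\max_i\|a_i\|\le2$ and $\|c\|_\infty\le2$. We take $\alpha=\kappa\beta/(2\bar U)$ and define
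$$
S=\sum_{j=0}^pz_j,\qquad f=\|z\|^2-\kappa S^2,\qquad Q=\|z\|^2+\sum_{j=1}^pz_jv_j .
$$
Since $S^2\le q\|z\|^2$, we have $\frac12\|z\|^2\le f\le\|z\|^2$.

Let $\mathcal P$ consist of the zero form and all quadratic forms $\pm z_i\,w$, where $w$ is a coordinate of a block other than block $i$. Let $\mathcal R$ consist of the components of $G$, their negatives, and the functions $\|a_j\|^2$. For each $P\in\mathcal P$, introduce a scalar variable $s_P$. For a constant $K\ge1$, the objectives are
$$
A_P=s_P+2(Q+KP),\qquad B_P=2f-A_P,\qquad E_R=A_0+2KR\qquad(P\in\mathcal P,\ R\in\mathcal R). \tag{3.3}
$$

All level sets of (3.3) are bounded. Indeed, $A_0+B_0=2f$ bounds $z$. Next, $E_R+B_0=2f+2KR$ bounds $a$ and $G$, and hence $(y,u,v)$. Finally, $A_P\ge-B_P$, so $A_P$ is bounded on both sides, and so is $s_P$.

## 4. CONVERGENCE ANALYSIS

### 4.1. Simulation of polynomial maps

Fix $\rho\in(0,1/2]$ and read the indices of $z$ modulo $q$. Let $\mathcal X_j$ be the open set of points with
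$$
\|G(x)\|_\infty<\rho,\qquad \big|\|a_i\|-1\big|<\rho\quad(1\le i\le p),\qquad 0<S<1,
$$
and
$$
z_j>z_{j+1}>\dots>z_{j+p}>\kappa S,\quad\text{with every gap greater than }\beta S. \tag{4.1}
$$
These sets are nonempty: take $z_{j+i}$ to be a small multiple of $3q-1-i$, $0\le i\le p$.

For a step $d$ at $x$, put
$$
\Psi(d)=\nabla f(x)^\top d+Q(d),\qquad V(d)=\max\Big\{\max_{P\in\mathcal P}P(d),\ \max_{R\in\mathcal R}\delta R\Big\}\ge0 .
$$
The function $\Psi$ depends only on the components $d_z$ and $d_v$. The first lemma is where the linear constraints enter.

**Lemma 4.1.** *For the objectives (3.3), $M(x,d)\ge\Psi(d)+KV(d)$.*

*Proof.* From (3.3),
$$
\tfrac12\big(\delta A_P+\nabla B_P^\top d\big)=\Psi(d)+KP(d),\qquad \tfrac12\big(\delta E_R+\nabla B_0^\top d\big)=\Psi(d)+K\,\delta R. \tag{4.2}
$$
Both left-hand sides are at most $M(x,d)$. □

We call $d$ a *block step* if it changes at most one block, leaves $G$ unchanged, and does not increase any $\|a_i\|$. We next identify the best block step.

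**Lemma 4.2.** *Let $x\in\mathcal X_j$, and assume $b_j\ne0$ if $j\ge1$. Apart from its components $s_P$, there is a unique block step $d^*$ minimizing $\Psi$. It changes block $j$ and, if $j\ge1$, gives $a_j'=\|a_j\|\,b_j/\|b_j\|$. Put $t^*=\Psi(d^*)$, and choose the components $s_P$ so that $\delta A_P=t^*$. Then*
$$
M(x,d^*)=t^*\in[-S^2,-\beta^2S^2],\qquad x+d^*\in\mathcal X_{j+1},\qquad S'\le(1-\kappa)S .
$$

*Proof.* Consider a step in block $i$. Write $\tau=d_{z_i}$ and $g_i=z_i-\kappa S$. Put $e=\frac12\alpha z_0\,\delta U_i$ if $i\ge1$, and $e=0$ if $i=0$. Then $|e|\le\kappa\beta S/2$, and (3.2) gives
$$
\Psi=2(g_i+e)\tau+\tau^2\ge-(g_i+e)^2,
$$
with equality exactly when $\tau=-(g_i+e)$.

By (4.1), $g_i+e>0$ for all $i$, and $g_i+e<g_j$ for $i\ne j$. The value $e=0$ is available in block $j$. Hence the minimum requires $i=j$ and the largest possible $e$, which is nonnegative. If $j\ge1$, this means maximizing $b_j^\top a_j'$ over the ball of radius $\|a_j\|$. This proves uniqueness and the formula for $a_j'$. Since $\beta S\le g_j+e\le S$, the bounds on $t^*$ follow.

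We next evaluate $M(x,d^*)$. We have $P(d^*)=0$ and $\delta R=0$ for all $P$ and $R$. The auxiliary variables are affine in block $j$, so $G$ is constant on the line $x+\mathbb Rd^*$. Its quadratic parts therefore vanish at $d^*$. Also,
$$
Q(d^*)-f(d^*)=|\tau|\,(\kappa|\tau|-2e)\ge0,\qquad f(d^*)\ge0 .
$$
Thus $A_P$ and $E_R$ are convex along $d^*$ and contribute their increment $t^*$. Each $B_P$ is concave along $d^*$ and contributes its linearization, which equals $t^*$ by (4.2).

It remains to check the clock. We have $z_j'=\kappa S-e>0$ and $z_j\ge S/q=2\kappa S$, so $0<S'\le(1-\kappa)S$. The old gaps still exceed $\beta S'$, and the two new gaps satisfy
$$
z_{j+p}-z_j'>\beta S,\qquad z_j'-\kappa S'\ge\kappa^2S-\kappa\beta S/2>\beta S .
$$
Since $G$ and all $\|a_i\|$ are unchanged, $x+d^*\in\mathcal X_{j+1}$. □

The following lemma shows that no other step can compete.

**Lemma 4.3.** *There is $K_0$, depending only on $L$, $D$, and $\nu$, such that for $K>K_0$ the step $d^*$ of Lemma 4.2 is the unique minimizer of $M(x,\cdot)$ on $\mathbb R^n$.*

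*Proof.* Below, $C$ denotes positive constants depending only on $L$, $D$, and $\nu$. Suppose that $M(x,d)\le t^*$, and write $V=V(d)$ and $c=G(x)$.

Every objective decreases under $d$. Using $A_0+B_0$, we obtain $f'\le f\le S^2$, so $\|z'\|\le\sqrt2S$. Using $E_R+B_0$, we obtain $K\,\delta R\le-\delta f\le S^2$. Therefore
$$
\|a_i'\|\le2,\qquad \|c'\|_\infty\le2,\qquad \|c'-c\|_\infty\le\min\{S^2,V\}.
$$
By (3.2), $\|d_z\|+\|d_v\|\le CS$. It follows that
$$
-\beta^2S^2\ge t^*\ge\Psi(d)\ge-CS\|d_z\|,
$$
so $|d_{z_i}|\ge S/C$ for some $i$. By the definition of $\mathcal P$, every coordinate of every other block changes by at most $CV/S$.

Let $\hat d$ be a step in block $i$ with the same change in $z_i$. If $i\ge1$, let its new vector $\hat a_i$ be the projection of $a_i'$ onto the ball of radius $\|a_i\|$. Complete $\hat d$ to a block step, and mark its endpoint by hats. Since $\|a_i\|\ge1/2$ and $\|a_i'\|^2-\|a_i\|^2\le V$, the projection moves $a_i'$ by at most $V$. Thus
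$$
\|z'-\hat z\|+\|a'-\hat a\|+\|c'-c\|\le CV/S .
$$
The polynomials in (3.2) are Lipschitz on the bounded region involved, so $\|d_v-\hat d_v\|\le CV/S$ as well.

Both $(d_z,d_v)$ and $(\hat d_z,\hat d_v)$ have norm at most $CS$. Hence $\|\nabla\Psi\|\le CS$ on the segment between them, and $|\Psi(d)-\Psi(\hat d)|\le K_0V$ for a suitable $K_0\ge1$. Lemmas 4.1 and 4.2 now give
$$
t^*\ge\Psi(d)+KV\ge\Psi(\hat d)+(K-K_0)V\ge t^*+(K-K_0)V .
$$
Hence $V=0$, and $d$ is a block step minimizing $\Psi$. Finally, $\delta A_P$ and $\nabla B_P^\top d$ are at most $t^*$, and their mean is $t^*$ by (4.2). So $\delta A_P=t^*$, and $d=d^*$. □

**Theorem 4.1.** *Let $\Gamma:\mathbb R^\nu\to\mathbb R^\nu$ be a polynomial map of degree at most $D$, $D\ge1$, with no zero on the unit sphere, and let $\Delta_0,\varepsilon_0>0$. There exist $m$, $n$, a quadratic map $F:\mathbb R^n\to\mathbb R^m$ with bounded level sets, a linear map $\pi:\mathbb R^n\to\mathbb R^\nu$, and a nonempty bounded open set $\mathcal U$ such that the following hold for every $x_0\in\mathcal U$.*

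1. *The run of Algorithm 1 is infinite, and every subproblem has a unique solution. The sequences $\{\phi_k\}$ and $\{F(x_k)\}$ converge R-linearly, and every accumulation point is weakly efficient.*
2. *There are unit vectors $\xi_l$ such that $\pi x_k=\|\pi x_0\|\,\xi_l\neq0$ whenever $l=\lfloor k/(D+2)\rfloor$, and*
$$
\xi_{l+1}=\widetilde\Gamma(\xi_l)/\|\widetilde\Gamma(\xi_l)\|,\qquad l=0,1,2,\dots
$$
*Here $\widetilde\Gamma$ is a polynomial map of degree at most $D$, depending on $x_0$, whose coefficients are within $\varepsilon_0$ of those of $\Gamma$.*

*Moreover, for every unit vector $\xi$, some $x_0\in\mathcal U$ has $\pi x_0=\xi$ and $\widetilde\Gamma=\Gamma$. If $\Gamma$ is linear and $D=1$, one can take $\widetilde\Gamma=\Gamma$ for all $x_0\in\mathcal U$.*

*Proof.* Take the objectives (3.3) with $K>K_0$, and set
$$
\pi x=a_p,\qquad \mathcal U=\{x\in\mathcal X_0:\ |s_P|<1\text{ for all }P\}.
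$$
For $x_0\in\mathcal U$, let $c=G(x_0)$ and let $r_j$ be the initial value of $\|a_j\|$. Define $\widetilde\Gamma(\xi)$ as the value of $Ly_D$ determined by $G=c$ and $a_j=r_j\xi$, $1\le j\le D$. Its coefficients are continuous in $(r,c)$, and it equals $\Gamma$ when $c=0$ and all $r_j=1$. Choose $\rho$ so small that these coefficients are within $\varepsilon_0$ of those of $\Gamma$ and $\widetilde\Gamma$ has no zero on the sphere. In the linear case, $\widetilde\Gamma=r_1\Gamma$, and the factor $r_1$ disappears on normalization.

First ignore the ball in (3.1). We apply Lemmas 4.2 and 4.3 inductively, starting from $x_{ql}\in\mathcal X_0$ with $a_p=r_p\xi_l$. The first step changes block $0$. The next $D$ steps set $a_j=r_j\xi_l$ for $j=1,\dots,D$. At that point $b_p=\widetilde\Gamma(\xi_l)\ne0$, so the following step sets $a_p=r_p\xi_{l+1}$ and returns to $\mathcal X_0$. This proves uniqueness and assertion 2. The choice $a_1=\dots=a_p=\xi$ and $c=0$ gives the exact orbit of $\xi$.

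At iteration $k$ we have $S\le(1-\kappa)^k$. Each objective changes by $t^*$ or by $2\,\delta f-t^*$, and both are $O(S^2)$. This proves R-linear convergence. At an accumulation point, $A_0+B_0=2f$ attains its global minimum $0$, so the point is weakly efficient.

All these runs lie in one bounded level set. Replace $F(x)$ by $F(\Lambda x)$ with a sufficiently large scalar $\Lambda$, and rescale $\mathcal U$ and $\pi$ accordingly. Every step then has length at most $\Delta_0$, so it is also the unique solution of (3.1). □

**Corollary 4.1.** *For every $\Delta_0>0$, each of the following occurs for some quadratic problem with bounded level sets and some nonempty open set $\mathcal U$ of initial points, together with assertion 1 of Theorem 4.1.*

1. *For every $x_0\in\mathcal U$, the map $\pi$ sends the set of accumulation points onto a torus of prescribed dimension $l$.*
2. *For every $x_0\in\mathcal U$, the vectors $\xi_0,\xi_1,\dots$ form an orbit of a circle map conjugate to angle doubling. For almost every $x_0\in\mathcal U$, they are dense in the circle.*
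3. *For every $x_0\in\mathcal U$, they form an orbit of a map in a prescribed $C^1$ neighborhood of a prescribed $C^1$ self-map of a sphere.*

*Proof.* For 1, let $\Gamma$ be a direct sum of $l$ plane rotations whose angles, together with the full angle, are rationally independent. Restrict $\mathcal U$ so that all $l$ planar components of $\pi x_0$ are nonzero. Kronecker's theorem and the boundedness of the run give the claim.

For 2, take $\Gamma(\xi)=\xi^2$ on $\mathbb C=\mathbb R^2$. For small $\varepsilon_0$, every map $\widetilde\Gamma/\|\widetilde\Gamma\|$ is expanding of degree two, so Theorem 2.1 applies. The map $\widetilde\Gamma$ depends only on the initial values of $a_1,\dots,a_D$ and $y$. Fubini's theorem in the variable $a_p$ therefore gives the almost-everywhere statement.

For 3, approximate the given map in $C^1$ by a polynomial map, and take $\varepsilon_0$ small. □

### 4.2. Two objectives or two variables

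We now consider an arbitrary quadratic problem under the following assumption. Here $c$ and $C$ denote positive constants independent of $k$.

**Assumption 4.1.** The set $\mathcal L(x_0)$ is bounded, the run is infinite, and constants have been subtracted so that $F_i(x_k)\downarrow0$ for every $i$.

Thus $F_i(x_k)>0$, and $F$ vanishes at every accumulation point. Put $\theta_k=\min_iF_i(x_k)$ and $\omega_k=\omega(x_k)$.

**Lemma 4.4.** *Under Assumption 4.1, $\phi_k\le-c\,\omega_k^2$, every accumulation point is Pareto critical, and*
$$
M(x_k,d)>-\theta_k\qquad\text{whenever }\|d\|\le\Delta_0. \tag{4.3}
$$

*Proof.* Let $g$ be the element of least norm in the convex hull of the gradients at $x_k$. Then $\nabla F_i(x_k)^\top g\ge\omega_k^2$. For a small fixed $\tau>0$, the step $-\tau g$ is feasible and has value at most $-\tau\omega_k^2/2$. By Lemma 3.1, $\phi_k\to0$, so $\omega_k\to0$. Finally, for every $i$,
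$$
M(x_k,d)\ge\phi_k\ge F_i(x_{k+1})-F_i(x_k)>-F_i(x_k).\qquad\square
$$

The next proof adapts the Łojasiewicz argument, in the form used in [1, 12].

**Lemma 4.5.** *Under Assumption 4.1, suppose that every multiplier at every accumulation point has only positive entries. Then $\sum_k\|d_k\|<\infty$.*

*Proof.* Let $\lambda^k$ attain $\omega_k$. By compactness, $\lambda_i^k\ge c$ for all $i$ and large $k$. Hence
$$
0>M(x_k,d_k)\ge-\omega_k\|d_k\|+c\sum_ih_i(d_k)_+ .
$$
Suppose that $\omega_k/\|d_k\|\to0$ along a subsequence. A limit point $(a,e)$ of $(x_k,d_k/\|d_k\|)$ along it satisfies $h_i(e)\le0$ and $\nabla F_i(a)^\top e\le0$ for all $i$. Then $\mathcal L(x_0)$ contains a ray, which is impossible. So $\|d_k\|\le C\omega_k$.

The numbers $\nabla F_i(x_k)^\top d_k$ are negative, and their $\lambda^k$-average is at least $-\omega_k\|d_k\|$. Each is therefore $O(\omega_k^2)$. With Lemma 4.4, this gives, for large $k$,
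$$
c\,\omega_k^2\le F_i(x_k)-F_i(x_{k+1})\le C\omega_k^2 .
$$
Summing over the tail, we see that for some $c_0>0$ the iterates eventually lie in the compact semialgebraic set
$$
Y=\Big\{x\in\mathcal L(x_0):\ F_i(x)\ge c_0\sum_jF_j(x)\ \text{ for all }i\Big\}.
$$

Put $r_k=\sum_jF_j(x_k)$. The image of $Y$ under $\sum_jF_j$ is semialgebraic and contains $r_k\downarrow0$, so it contains an interval $(0,\bar r)$. Choose semialgebraically a minimizer $x(r)$ of $\omega$ on $Y\cap\{\sum_jF_j=r\}$. Its series expansion gives $\|\dot x(r)\|\le Cr^{-\chi}$ for some $\chi\in[0,1)$. Since $c_0r\le F_i(x(r))\le r$, it also gives $\frac{d}{dr}F_i(x(r))\ge c_0/2$ for small $r$.

Averaging these derivatives with weights attaining $\omega(x(r))$ yields $c_0/2\le\omega(x(r))\|\dot x(r)\|$. Therefore $\omega_k\ge c\,r_k^\chi$ for large $k$, and
$$
\|d_k\|\le C\,\frac{r_k-r_{k+1}}{\omega_k}\le C\big(r_k^{1-\chi}-r_{k+1}^{1-\chi}\big).
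$$
The last expression is summable. □

**Lemma 4.6.** *Under Assumption 4.1, the run converges if $m\le2$.*

*Proof.* Lemma 4.5 covers $m=1$. Let $m=2$, and suppose that the run does not converge. By Lemma 4.5, after relabeling, some accumulation point $a$ has $\nabla F_1(a)=0$. Let $a+e$ be another accumulation point.

Since $F(a)=F(a+e)=0$, the function $F_1$ vanishes on $a+\mathbb Re$, and $F_2(a+\tau e)=\tau(\tau-1)h_2(e)$. The boundedness of $\mathcal L(x_0)$ forces $h_2(e)>0$. At $a+e$, the derivatives of $F_1$ and $F_2$ along $e$ are $0$ and $h_2(e)$. This point is critical, so $\nabla F_1(a+e)=0$. Consequently $\nabla F_1$ vanishes on the whole line.

Fix $\tau\in(0,1)$ with $\tau\|e\|<\Delta_0$. Along a subsequence with $x_k\to a$, take $d=a+\tau e-x_k$. Then $h_1(d)=F_1(x_k)>0$, so the first objective contributes $-F_1(x_k)$ to $M(x_k,d)$. The contribution of the second tends to $\tau(\tau-1)h_2(e)<0$. For large $k$, we get $M(x_k,d)=-F_1(x_k)\le-\theta_k$, contrary to (4.3). □

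**Lemma 4.7.** *Under Assumption 4.1, the run converges if $n\le2$.*

*Proof.* We first show that $d_k\to0$. Otherwise, along a subsequence, $x_k\to a$ and $d_k\to e\ne0$. Then $F(a)=F(a+e)=0$ and $\nabla F_i(a)^\top e\le0$, so
$$
F_i(a+\tau e)=\tau(1-\tau)\nabla F_i(a)^\top e\le0\qquad(0\le\tau\le1). \tag{4.4}
$$
Let $I=\{i:\nabla F_i(a)^\top e=0\}$. Every multiplier at $a$ is supported on $I$, and each $F_i$ with $i\in I$ vanishes on $a+\mathbb Re$. For $n=1$, this contradicts $F_i(x_k)>0$.

For $n=2$, choose affine coordinates $(\xi,\zeta)$ with $a=0$ and $e=(1,0)$. For $i\in I$, write $F_i=\zeta\ell_i$ with $\ell_i$ affine. After passing to a subsequence and possibly reversing the sign of $\zeta$, we have $\zeta_k>0$. Then $\ell_i(x_k)>0$ and $\ell_i(0)\ge0$. Since $a$ is critical, the set $I_0=\{i\in I:\ell_i(0)=0\}$ is nonempty. In particular, $\theta_k=o(\zeta_k)$.

Consider $d=(\tau_k,0)-x_k$ with $0\le\tau_k\to0$. These steps tend to zero, and (4.4) gives $\delta F_i\le-\theta_k$ for all $i$. To contradict (4.3), it suffices to make all linear terms at most $-\theta_k$ as well. They are
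$$
\nabla F_i(x_k)^\top d=
\begin{cases}
-F_i(x_k)+\zeta_k\big(\ell_i(\tau_k,0)-\ell_i(x_k)\big),& i\in I,\\[2pt]
-F_i(x_k)-h_i(x_k)+\tau_k\,\partial_\xi F_i(x_k),& i\notin I.
\end{cases}
$$
For $i\in I\setminus I_0$, this equals $-\zeta_k(\ell_i(0)+o(1))$, which suffices. For $i\in I_0$, it suffices that $\tau_k\,\partial_\xi\ell_i\le\ell_i(x_k)$. We distinguish two cases.

*Case 1. For every $i\in I_0$ with $\partial_\xi\ell_i>0$, we have $\ell_i(x_k)/\|x_k\|^2\to\infty$.*

Take $\tau_k=C\|x_k\|^2$. The condition for $I_0$ holds eventually. Since $\partial_\xi F_i(0)<0$ for $i\notin I$, the remaining linear terms are at most $-F_i(x_k)$ if $C$ is large.

*Case 2. For some $j\in I_0$ with $\partial_\xi\ell_j>0$, we have $\ell_j(x_k)=O(\|x_k\|^2)$ along a subsequence.*

Use $\ell_j/\partial_\xi\ell_j$ as the new coordinate $\xi$. This preserves $e=(1,0)$ and gives $0<\xi_k=O(\zeta_k^2)$. Take $\tau_k=0$, so that the condition for $I_0$ holds, and let $i\notin I$. If $\partial_\zeta F_i(0)>0$, the linear term is $-\partial_\zeta F_i(0)\zeta_k+O(\zeta_k^2)$, which suffices. Otherwise $\nabla F_i(0)^\top x_k<0<F_i(x_k)$. Then $h_i(x_k)>0$, and the linear term is less than $-F_i(x_k)$.

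Both cases contradict (4.3), so $d_k\to0$. The set of accumulation points is therefore connected. If it is not a single point, the nonzero polynomials $F_i$ have infinitely many common zeros. This is impossible for $n=1$. For $n=2$, it means that they have a nonconstant common factor $g$.

If $g$ has degree one, $F$ vanishes on a line. If $g$ has degree two, then $F_i=c_ig$, and the $c_i$ have the same sign because $F_i(x_k)>0$. Hence $g$ and $\nabla g$ vanish at all accumulation points, and again $F$ vanishes on a line. Either case contradicts the boundedness of $\mathcal L(x_0)$. □

**Theorem 4.2.** *Fix $m$, $n$, and the parameters of Algorithm 1. Every run converges, for every quadratic $F:\mathbb R^n\to\mathbb R^m$ and every $x_0$ with $\mathcal L(x_0)$ bounded, if and only if $\min\{m,n\}\le2$.*

*Proof.* Sufficiency follows from Lemmas 4.6 and 4.7, and necessity from Example 5.1 below. □

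## 5. EXPLICIT EXAMPLES

**Example 5.1.** Let $m,n\ge3$ and $x=(u,v,w)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$. Define
$$
F_1=w+2v^2,\qquad F_2=-w-v^2,\qquad F_i=F_1+(i-2)\|u\|^2\quad(3\le i\le m).
$$
Since $F_2+F_3=v^2+\|u\|^2$, all level sets are bounded. Moreover,
$$
M(x,d)\ge\tfrac12\big(\delta F_1+\nabla F_2^\top d\big)=v\,d_v+d_v^2\ge-v^2/4 .
$$
The step $d=(-2u,-v/2,5v^2/4)$ attains this bound. For small nonzero $u_0$ and $v_0$, these steps fit in the trust region and give an infinite run with $u_k=(-1)^ku_0$.

In that example the subproblem has other solutions. The next one has no ties.

**Example 5.2.** Let $x=(u,z_1,z_2,w)\in\mathbb R^4$ and $f=z_1^2+z_2^2$. Put
$$
R_1=2z_2-(1+u)z_1,\qquad R_2=2z_1-(1-u)z_2,\qquad R_3=u^2,
$$
and define
$$
F_1=w-400z_1z_2,\qquad F_2=2f-F_1,\qquad F_{2+i}=f+200R_i\quad(i=1,2,3).
$$
All level sets are bounded, as one sees from $F_1$, $F_2$, and $F_5$.

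**Proposition 5.1.** *In Example 5.2, let $\Delta_0\ge1$. Suppose that the initial point lies in the open set given by*
$$
u=-\sigma,\quad \tfrac14<\sigma<\tfrac13,\quad 0<\gamma z_1<z_2<z_1<\tfrac1{20},\qquad\text{where }\gamma=\frac{1-\sigma}{1+\sigma}. \tag{5.1}
$$
*Then every subproblem has a unique solution, and $u_k=(-1)^{k+1}\sigma$ for all $k$.*

*Proof.* Note that $1/2<\gamma<3/5$. Write $\zeta=z_1$, $d_i=z_i'-z_i$, and $t^*=-(1-\gamma^2)\zeta^2<-0.64\,\zeta^2$. Define $d^*$ by
$$
u'=\sigma,\qquad z_1'=\gamma\zeta,\qquad z_2'=z_2,\qquad \delta F_1=t^*.
$$
For this step, $\delta f=t^*$, $\delta R_1=\delta R_3=0$, and $\delta R_2=2\sigma\big(z_2-2\zeta/(1+\sigma)\big)<0$. All five quadratic parts are nonnegative at $d^*$, so $M(x,d^*)=t^*$. The changes in $u$, $z_1$, and $w$ have absolute values below $2/3$, $1/40$, and $201/400$. Hence $\|d^*\|<1$.

Now let $M(x,d)\le t^*$. Averaging $\delta F_2$ with $\delta F_1$ or with $\nabla F_1^\top d$, and using the other three objectives, we obtain
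$$
t^*\ge\delta f+200V,\qquad V=\max\{0,\ d_1d_2,\ \delta R_1,\ \delta R_2,\ \delta R_3\}. \tag{5.2}
$$
Thus $V\le\zeta^2/100$ and $|u'|\le\sigma+2V<1/2$. The inequality
$$
\delta R_2=2d_1-(1-u')d_2+(u'+\sigma)z_2\le V
$$
gives $(1-u')d_2\ge2d_1-3V$. If $d_1\ge-\zeta/20$, then $d_2\ge-\zeta/5-6V$, and
$$
\delta f\ge2\zeta d_1+2z_2d_2\ge-\zeta^2/2-12V\zeta>t^*,
$$
contrary to (5.2). Therefore $d_1<-\zeta/20$, and $d_1d_2\le V$ gives $d_2\ge-20V/\zeta$.

Next, $\delta R_1\le V$ gives $(1+u')z_1'\ge(1-\sigma)\zeta-41V/\zeta>0$. Since $0<z_1'<\zeta$ and $u'\le\sigma+2V$, it follows that $z_1'\ge\gamma\zeta-43V/\zeta$. By the convexity of $f$,
$$
\delta f-t^*\ge2\gamma\zeta(z_1'-\gamma\zeta)+2z_2d_2\ge-92V .
$$
Together with (5.2), this forces $V=0$, and then $z_1'=\gamma\zeta$ and $z_2'=z_2$. The inequalities $\delta R_1\le0$ and $\delta R_3\le0$ give $u'=\sigma$. Finally, $\delta F_1+\delta F_2=2t^*$ gives $\delta F_1=t^*$. Thus $d=d^*$.

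The isometry $(u,z_1,z_2,w)\mapsto(-u,z_2,z_1,w)$ permutes the objectives and sends $x+d^*$ to a point satisfying (5.1) with the same $\sigma$. Induction completes the proof. □

## 6. CONCLUSION

For quadratic objectives with a bounded initial level set and globally solved subproblems, the conclusion of [14, Theorem 4.1] can be strengthened to convergence of every run exactly when there are at most two objectives or at most two variables. With enough of both, the iterates can carry any normalized polynomial dynamics on a sphere, while the objective values and the stopping measure converge linearly. The cause is the set of linear descent constraints: without them, the algorithm terminates finitely on the same problems. The nonmonotone reference values play no part.

Two questions remain open. We do not know whether nonconvergence without ties is possible with three or four quadratic objectives. Also, our main examples are stable under changes of the initial point, but we have not shown stability under perturbations of the objectives, and convergence may still hold for generic quadratic problems.

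## REFERENCES

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531–547.

[2] G.P. Andrade, R. Frongillo, G. Piliouras, Learning in matrix games can be arbitrarily complex, In: Proc. 34th Conference on Learning Theory, PMLR 134, 2021.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022), 553–603.

[5] G.A. Carrizo, P.A. Lotito, M.C. Maciel, Trust region globalization strategy for the nonconvex unconstrained multiobjective optimization problem, Math. Program. 159 (2016), 339–369.

[6] Y.-H. Dai, A perfect example for the BFGS method, Math. Program. 138 (2013), 501–530.

[7] J. Fliege, L.M. Graña Drummond, B.F. Svaiter, Newton's method for multiobjective optimization, SIAM J. Optim. 20 (2009), 602–626.

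[8] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479–494.

[9] L.M. Graña Drummond, B.F. Svaiter, A steepest descent method for vector optimization, J. Comput. Appl. Math. 175 (2005), 395–414.

[10] K. Gruntkowska, H. Li, A. Rane, P. Richtárik, The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications, arXiv:2502.02002, 2025.

[11] K. Krzyżewski, W. Szlenk, On invariant measures for expanding differentiable mappings, Studia Math. 33 (1969), 83–92.

[12] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998), 769–783.

[13] L.R. Lucambio Pérez, L.F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617, 2026.

[14] J.-W. Peng, J. Ren, A. Singh, E. Köbis, A trust-region algorithm with a $T_k$-based nonmonotone strategy for unconstrained multiobjective optimization, J. Nonlinear Var. Anal. 11 (2027), 393–418.

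[15] M.J.D. Powell, On search directions for minimization algorithms, Math. Program. 4 (1973), 193–201.

[16] M. Shub, Endomorphisms of compact differentiable manifolds, Amer. J. Math. 91 (1969), 175–199.

[17] T. Tao, On the universality of potential well dynamics, Dyn. Partial Differ. Equ. 14 (2017), 219–238.
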